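\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sub}{sub}
\def\leq{\leqslant}
\def\geq{\geqslant}

\begin{document}

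\title{On Sparse Koszul Flattenings of $n\times n$ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $0<\varepsilon\leq\frac12$ we show that any basis of the space of complex $n\times n$ matrices contains $O(n\log\frac1\varepsilon)$ elements on whose span the Landsberg--Ottaviani Koszul flattening keeps a fraction $1-\varepsilon$ of its rank. The Key Lemma of Massarenti and Raviolo \cite{MR} uses $2^{\Theta(1/\varepsilon)}n$ elements to reach a comparable bound. The basis of matrix units shows that our order of magnitude is optimal for $\varepsilon\geq\frac1n$. This determines the reach of their strategy, namely substitution along an arbitrary basis of the first factor followed by a Koszul flattening on that factor. The best lower bound it gives for the rank of complex $n\times n$ matrix multiplication is $3n^2-\Theta(n\log n)$, whereas \cite{MR} obtains $3n^2-\Theta(n^2/\log n)$.
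\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}
Several lower bounds for the complexity of matrix multiplication rest on one observation: the problem stays hard when most coordinates of the first matrix are set to zero, whatever the coordinate system. We study how many coordinates must be kept.

Let $\Mat_n$ be the space of complex $n\times n$ matrices, and consider
\[
M_{n,n,m}:\Mat_n\times\Mat_{n\times m}\to\Mat_{n\times m},\qquad (X,Y)\mapsto XY.
\]
Its \textit{rank} $\rk(M_{n,n,m})$ is the least length of an expression $XY=\sum_i a_i(X)b_i(Y)c_i$ with $a_i,b_i$ linear forms. Given matrices $\alpha=(\alpha_0,\dots,\alpha_k)$, a space $V$ with basis $e_0,\dots,e_k$, and $0\leq p\leq k$, the \textit{Koszul flattening} of \textit{J.M. Landsberg} and \textit{G. Ottaviani} \cite{LO} is
\[
K_p(\alpha):{\textstyle\bigwedge^p}V\otimes\C^n\to{\textstyle\bigwedge^{p+1}}V\otimes\C^n,\qquad
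\omega\otimes y\mapsto\sum_i(e_i\wedge\omega)\otimes\alpha_iy.
\]
For a subspace $W\subseteq\Mat_n$ we set
\[
\kappa(W)=\sup\Big\{\rank K_p(\alpha)\Big/\binom kp\ :\ 0\leq p\leq k,\ \alpha\in W^{k+1}\Big\}.
\]
By \cite{LO}, multiplication restricted to $X\in W$ has border rank at least $m\kappa(W)$, and $\kappa(\Mat_n)\geq2n-1$. A substitution argument, recalled in Lemma \ref{subst}, then gives
\begin{equation}\label{strategy}
\rk(M_{n,n,m})\geq\sub(n,m):=\min_{\cB}\ \max_{S\subseteq\cB}\ \big(n^2-|S|+m\,\kappa(\langle S\rangle)\big),
\end{equation}
where $\cB$ runs over the bases of $\Mat_n$.

This strategy originates in the bound $\frac52n^2-3n$ of \textit{M. Bl\"aser} \cite{B}, which corresponds to $p=1$. \textit{Landsberg} \cite{L} showed that every basis has $c_pn$ elements whose span contains a $(2p+1)$-tuple with $K_p(\alpha)$ invertible, where $c_p=1+2p\binom{2p}{p-1}$ and $p<n$. He deduced the bound $(3-\frac1{p+1})n^2-c_pn$. The Key Lemma of \textit{A. Massarenti} and \textit{E. Raviolo} \cite{MR} lowers $c_p$ to $2\binom{2p}{p+1}-\binom{2p-2}{p-1}+2$. This is still exponential in $p$, so the best choice of $p$ gives $3n^2-\Theta(n^2/\log n)$. An error term of order $n^{3/2}$ was announced in \cite{MR1}, but it relied on a miscalculation; see the introduction of \cite{L}.

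We prove the Key Lemma in an approximate form of optimal order.

\begin{Theorem}\label{main}
There is an absolute constant $C$ such that the following hold for every $n\geq1$.
\begin{enumerate}
\item For every $0<\varepsilon\leq\frac12$, every basis of $\Mat_n$ has a subset $S$ with
\[
|S|\leq Cn\log\tfrac1\varepsilon\qquad\text{and}\qquad\kappa(\langle S\rangle)\geq(1-\varepsilon)(2n-1).
\]
\item Every set $S$ of matrix units satisfies $\kappa(\langle S\rangle)\leq2n(1-2^{-|S|/n})$. In particular, for $\frac1n\leq\varepsilon\leq\frac12$, this basis requires $|S|\geq\frac12n\log_2\frac1\varepsilon$ in \textup{(1)}.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor}
There is an absolute constant $C'$ such that, for all $n,m\geq1$,
\[
n^2+(2n-1)m-C'n\log(2m)\leq\sub(n,m)\leq n^2+2nm-n\log_2(2m).
\]
Hence $\sub(n,n)=3n^2-\Theta(n\log n)$, and $\rk(M_{n,n,n})\geq3n^2-O(n\log n)$ over $\C$.
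\end{Corollary}

For instance, if $n\geq2(p+1)$, the choice $\varepsilon=\frac1{4(p+1)}$ replaces the constant $c_p$ in the bound of \cite{MR} by $O(\log(p+2))$. It is essential to allow flattenings which are not invertible: invertible ones cannot lead beyond $3n^2-2n^{3/2}$, by Remark \ref{exact}. Our constants are large, and we claim no improvement for small $n$. The upper bound in Corollary \ref{cor} concerns the strategy (\ref{strategy}), not the rank itself.

The proof goes as follows. We take $p=n-1$, where the determinant of the flattening is the resultant of $2n-1$ bilinear forms. The corank on $W$ is at most the order of vanishing of the resultant along $W$, and this order counts solutions of perturbed systems that fall into the base locus of $W$. We enlarge $W$ by random basis elements. A solution is useful if many basis elements move it away from the base locus. The main point is that, after a preliminary choice of $O(n)$ elements, only an exponentially small fraction of the solutions fall into the base locus without being useful. The order of vanishing then decays exponentially in $|S|/n$.

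Section \ref{pre} fixes the notation and contains a lemma on zeros of quadrics. In Section \ref{lo} we relate the Landsberg--Ottaviani equations to the resultant and treat the matrix units. The preliminary choice is made in Section \ref{hs}. In Section \ref{kl} we prove the Key Lemma, Theorem \ref{main} and Corollary \ref{cor}. Remark \ref{degree} gives a consequence for projections of the Segre variety.

\section{Preliminaries and Notation}\label{pre}
We regard $w\in\Mat_n$ as the bilinear form $w(x,y)=x^twy$, and also as a linear form on $\C^n\otimes\C^n$. The Euclidean norm of a matrix or a tensor is denoted by $\|\cdot\|$. Logarithms are natural unless a base is shown. The words ``for large $n$'' always refer to an absolute threshold.

\subsubsection*{The Segre variety and its resultant}
The Segre variety $\Sigma=\PP^{n-1}\times\PP^{n-1}$ has dimension and degree
\[
N=2n-2,\qquad\mu=\binom N{n-1}\geq\frac{2^N}{2n}.
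\]
The resultant $\Res(f_0,\dots,f_N)$ is the irreducible polynomial which vanishes exactly when the bilinear forms $f_i$ have a common zero on $\Sigma$. It has degree $\mu$ in each $f_i$ and is symmetric up to sign. If $f_1,\dots,f_N$ cut out a set $\Gamma$ of $\mu$ simple points, then
\begin{equation}\label{poisson}
\Res(f_0,f_1,\dots,f_N)=R\prod_{z\in\Gamma}f_0(z),
\end{equation}
with $R\neq0$ independent of $f_0$. See \cite[Chapters 3 and 8]{GKZ}.

\subsubsection*{Puiseux series}
Let $\F$ be an algebraic closure of the field of complex rational functions in countably many indeterminates. A \textit{generic element} of a complex vector space is a combination of a basis whose coefficients are indeterminates not used before. Let $\K$ be the algebraically closed field of Puiseux series in $q$ over $\F$. We denote its valuation by $v$, with $v(q)=1$, and its valuation ring by $\cO$. A point $z=(x,y)\in\Sigma(\K)$ is always represented by vectors in $\cO^n$ with non-zero reductions, and $\bar z\in\Sigma(\F)$ is its reduction.

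A directional derivative $\partial$ with respect to the indeterminates extends to $\F$, and then coefficientwise to a derivation of $\K$. It satisfies
\begin{equation}\label{der}
v(\partial u)\geq v(u)\qquad\text{for all }u\in\K.
\end{equation}

\subsubsection*{Classical estimates}
Let $\gamma$ be the Gaussian measure on $\C^M$ with density $\pi^{-M}e^{-|z|^2}$. We will use the following facts.
\begin{itemize}
\item[(a)] A list of $M$ polynomials of degree at most two in $D$ variables has at most $\binom{2M+D}D$ patterns of zeros and non-zeros \cite{RBG}.
\item[(b)] If a family of subsets of a finite set $\cB$ has VC-dimension at most $D$, where $D\geq1$, then some set of $O(D)$ elements meets every member of size at least $|\cB|/16$ \cite{HW}.
\item[(c)] A real $1$-Lipschitz function differs from its $\gamma$-mean by more than $u$ with probability at most $2e^{-u^2}$ \cite{Le}.
\item[(d)] Let $Y\subseteq\C^M$ be algebraic, of pure dimension $k$. The $2k$-volume of its intersection with a ball of radius $\rho$ is at most $\deg(Y)\,\pi^k\rho^{2k}/k!$. It is at least $\pi^k\rho^{2k}/k!$ if the center lies on $Y$ \cite{Ch}.
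\item[(e)] If half of a population is marked, and $t$ elements are drawn without replacement, the number $a$ of marked ones satisfies $|a-t/2|\geq t/4$ with probability at most $2e^{-t/8}$ \cite{H}.
\end{itemize}

\subsubsection*{Zeros of quadrics}
The next lemma says that many simple zeros of $N$ quadrics impose many conditions in every degree, even at finite precision. It is an inequality of Eisenbud--Green--Harris type. Commuting linear forms with non-commutative coefficients also appear in the work \cite{O} on that conjecture, and (\ref{atk}) below is a version of Atkinson's orthogonality relation \cite{A}.

\begin{Lemma}\label{quad}
Let $f_1,\dots,f_N\in\cO[z_1,\dots,z_N]$ have degree at most two and Jacobian determinant $J$. Let $\Gamma\subset\cO^N$ be a finite set of common zeros at which $v(J)<\nu$, and let $0\leq k\leq N$. Assume that every polynomial over $\cO$ of degree at most $k$ agrees on $\Gamma$, modulo $q^\nu$, with an $\cO$-linear combination of fixed polynomials $p_1,\dots,p_h$. Then
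\[
|\Gamma|\binom Nk\leq2^Nh.
\]
\end{Lemma}
\begin{proof}
Put $z_0=1$ and write $f_i=\sum_{a=0}^Nz_a\ell_{ia}$, with $\ell_{ia}$ of degree at most one over $\cO$. On the exterior algebra $\Lambda$ of $\cO^{N+1}$ let $\epsilon_a$ and $\iota_a$ be the product with, and the contraction by, the $a$-th basis vector. The operators
\[
D_i(z)=\sum_{a=0}^N\big(z_a\epsilon_a+\ell_{ia}(z)\iota_a\big)
\]
have degree at most one in $z$ and satisfy $D_i^2=f_i$ and $D_i\iota_0+\iota_0D_i=1$. So $D_i\iota_0$ is an idempotent whose trace is half the rank of $\Lambda$.

Let $D_i$ act on the $i$-th factor of the ordinary tensor power $\Lambda^{\otimes N}$, whose rank we call $e$. Then the $D_i$ commute. Put $D_I=\prod_{i\in I}D_i$, $D=D_1\cdots D_N$ and $\iota=\iota_0^{\otimes N}$. The operator $D(z)\iota$ is an idempotent of trace $2^{-N}e$. Consider the constant operator $\Delta=\det(\partial D_i/\partial z_j)$. It is well defined, multilinear and alternating in the columns, because different rows act on different factors. We claim that for $z,z'\in\Gamma$
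\begin{equation}\label{atk}
D(z)\,\Delta\,D(z')=\begin{cases}J(z)D(z)&\text{if }z=z',\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed the left side is $\det(X_{ij})$, where $X_{ij}=D_i(z)\frac{\partial D_i}{\partial z_j}D_i(z')$. We have
\[
\sum_jX_{ij}(z_j-z'_j)=D_i(z)\big(D_i(z)-D_i(z')\big)D_i(z')=0,
\]
so the columns are dependent if $z\neq z'$. If $z=z'$, differentiating $D_i^2=f_i$ gives $X_{ij}=\frac{\partial f_i}{\partial z_j}(z)D_i(z)$. This proves (\ref{atk}).

Form the block matrix indexed by the pairs $(I,z)$ with $|I|=k$ and $z\in\Gamma$, whose block in position $((I,z),(I',z'))$ is
\[
J(z)^{-1}D_{I^c}(z)\cdot D_{I'}(z)\cdot\Delta D(z')\iota.
\]
If $I\neq I'$ this block contains a factor $D_i(z)^2=0$. By (\ref{atk}) the matrix is therefore block diagonal with blocks $D(z)\iota$, and its reduction has rank $|\Gamma|\binom Nk2^{-N}e$.

By hypothesis $D_{I'}(z)\equiv\sum_lp_l(z)B_{lI'}$ modulo $q^\nu$, with $B_{lI'}$ independent of $z\in\Gamma$. Since $v(J(z))<\nu$, substituting this sum for the middle factor does not change the reduction. The new matrix is a sum of $h$ products of a block column by a block row, so its rank is at most $he$.
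\end{proof}

\section{Landsberg--Ottaviani equations and the resultant}\label{lo}
We first recall the argument of \cite{B,L,MR}.

\begin{Lemma}\label{subst}
Inequality \textup{(\ref{strategy})} holds.
\end{Lemma}
\begin{proof}
Take a decomposition $XY=\sum_{i=1}^ra_i(X)b_i(Y)c_i$. The $a_i$ have no common non-zero root, so $n^2$ of them form a basis of $\Mat_n^*$. Let $\cB$ be the dual basis, and let $S\subseteq\cB$. At most $r-n^2+|S|$ terms survive on $\langle S\rangle$. For $\alpha\in\langle S\rangle^{k+1}$, the map $K_p(\alpha)\otimes Id_m$ is a sum with one summand for each surviving term. That summand is the tensor product of a map of rank at most one with the exterior product by $\sum_ja_i(\alpha_j)e_j$, so its rank is at most $\binom kp$. Hence $m\kappa(\langle S\rangle)\leq r-n^2+|S|$.
\end{proof}

The following identity belongs to the family of determinantal formulas for multigraded resultants, see \cite{WZ}. We include a short proof.

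\begin{Lemma}\label{res}
The determinant of $K_{n-1}(f_0,\dots,f_N)$ is a non-zero constant multiple of $\Res(f_0,\dots,f_N)$.
\end{Lemma}
\begin{proof}
The map is square of size $n\binom{2n-1}{n-1}=(2n-1)\mu$, which is the total degree of $\Res$. It is invertible for some tuple by \cite[Section 3]{LO}. Suppose that the $f_i$ vanish at $(x,y)\in\Sigma$. The $n$ vectors $u_a=\sum_i(f_iy)_ae_i$ satisfy $\sum_ax_au_a=0$, so they lie in a subspace of dimension $n-1$. If $\omega$ spans its top exterior power, then $\omega\otimes y$ is in the kernel. Thus $\Res$ divides the determinant.
\end{proof}

Let $0\neq W\subseteq\Mat_n$. A \textit{perturbed form} is $w+qg$, with $w$ generic in $W$ and $g$ generic in $\Mat_n$. A \textit{split form} is the product of a generic linear form in $x$ and one in $y$. For $0\leq t\leq N+1$ we define
\[
\tau_t(W)=\frac1\mu\,v\big(\Res(f_0,\dots,f_N)\big),
\]
where $t$ of the $f_i$ are split and the others are perturbed. A common zero of $2n-1$ split forms would be a zero of $n$ generic linear forms in $x$, or in $y$. So there is none, and $\tau_{N+1}(W)=0$. The corank at $q=0$ of a square matrix of polynomials is at most the order of its determinant; Lovitz \cite{Lo} uses the same remark for other Koszul flattenings. Hence Lemma \ref{res} gives
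\begin{equation}\label{kt}
\kappa(W)\geq2n-1-\tau_0(W).
\end{equation}

\begin{Example}\label{units}
Let $S$ be a set of matrix units, $s_b$ of which lie in the column $b$, and let $\alpha\in\langle S\rangle^{k+1}$. Up to sign, the transpose of $K_p(\alpha)$ is the map $K_{k-p}$ of the transposed matrices. So, in bounding the rank, we may assume $p\leq k/2$.

Put $u_{ab}=\sum_i(\alpha_i)_{ab}e_i$. On the $b$-th copy of $\bigwedge^pV$ the flattening is $\omega\mapsto(u_{ab}\wedge\omega)_a$. The vectors $u_{1b},\dots,u_{nb}$ span a space of some dimension $e\leq s_b$. Hence this map has rank
\[
\binom{k+1}p-\binom{k+1-e}{p-e}=\sum_{i=0}^{e-1}\binom{k-i}{p-i}\leq\binom kp\sum_{i=0}^{e-1}2^{-i},
\]
where binomial coefficients with negative lower index are zero. Summing over $b$ and using convexity we obtain
\begin{equation}\label{barrier}
\kappa(\langle S\rangle)\leq2n\big(1-2^{-|S|/n}\big).
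\end{equation}
\end{Example}

\begin{Remark}\label{exact}
In Example \ref{units}, a column with $s_b\leq p$ produces a non-zero kernel. So an invertible $K_p(\alpha_0,\dots,\alpha_{2p})$ requires $|S|\geq(p+1)n$. No version of the Key Lemma which asks for a non-zero determinant can therefore give more than $3n^2-\frac{n^2}{p+1}-(p+1)n\leq3n^2-2n^{3/2}$ in (\ref{strategy}).
\end{Remark}

\section{A Hilbert series estimate}\label{hs}
Let $d$ be a positive integer. We say that $W\subseteq\Mat_n$ is \textit{$d$-spread} if, for all subspaces $L_1,L_2\subseteq\C^n$ of dimension at least $n/2$, the restrictions to $L_1\times L_2$ of the forms in $W$ make up a space of dimension at least $dn$.

\begin{Lemma}\label{net}
If $n\geq8d$, every basis $\cB$ of $\Mat_n$ has a subset $S_0$ of $O(dn)$ elements whose span is $d$-spread.
\end{Lemma}
\begin{proof}
Put $r=4d$ and $D=2rn$. The support of a tensor $Z=\sum_{i=1}^rx_i\otimes y_i$ is the set of $b\in\cB$ with $b(Z)\neq0$. The $b(Z)$ are quadrics in $D$ variables, and $\binom{11D}D\leq(11e)^D<2^{5D}$. So, by (a), the supports have VC-dimension less than $5D$. By (b), some set $S_0$ of $O(dn)$ elements meets all supports of size at least $n^2/16$.

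Suppose that the condition fails for $\langle S_0\rangle$ on $L_1\times L_2$. For each $(x_i)\in L_1^r$, the $(y_i)\in L_2^r$ such that $S_0$ annihilates $Z$ form a space of dimension at least $rn/2-dn=rn/4$. Over a dense open set $U\subseteq L_1^r$ these spaces form a vector bundle. Let $E$ be the span of the corresponding tensors $Z$.

We can find $\lfloor\dim L_1/r\rfloor\geq n/(4r)$ points of $U$ whose vectors are jointly independent. Their fibers embed as independent subspaces of $E$, so $\dim E\geq n^2/16$. Thus at least $n^2/16$ elements of $\cB$ do not vanish identically on the bundle. The bundle is irreducible, so they are all non-zero at one of its points. The support of that point misses $S_0$, a contradiction.
\end{proof}

The next lemma is a weighted form of Derksen's comparison between slice rank and $G$-stable rank, combined with his formula \cite[Theorem 5.2]{D}. We give a direct proof.

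\begin{Lemma}\label{scale}
Let $W$ be $d$-spread. After linear changes of the coordinates $x$ and $y$, there is a basis $w_1,\dots,w_s$ of $W$ with the following property. The tensor in $\C^s\otimes\C^n\otimes\C^n$ with slices $w_j$ has squared norm $dn/6$, and its three ordinary flattenings have squared operator norms at most $1$, $2d$ and $2d$ respectively.
\end{Lemma}
\begin{proof}
Fix a Hermitian product on $W$. Let $T(w,x,y)=w(x,y)$ and $(\rho_1,\rho_2,\rho_3)=(dn,\frac n2,\frac n2)$. By hypothesis $T$ is non-zero on every product $U_1\times U_2\times U_3$ of subspaces of codimensions less than $\rho_1,\rho_2,\rho_3$. By compactness the norms of these restrictions have a positive lower bound.

Up to a final rescaling, it suffices to find an invertible $g=(g_1,g_2,g_3)$ such that, for each $i$, the $i$-th flattening of $T\circ g$ has squared operator norm at most $6\|T\circ g\|^2/\rho_i$. Suppose there is none, and start from the identity. At each step choose $i$ and a unit vector in the $i$-th factor violating the bound. Compose $g_i$ on the right with the map which halves this vector and fixes its orthogonal complement. This multiplies $\|T\circ g\|^2$ by at most $1-\frac9{2\rho_i}$.

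After $\nu_i$ steps in the $i$-th factor, for $i=1,2,3$, put $\lambda=\sum_i\nu_i/\rho_i$. Then $\|T\circ g\|^2\leq e^{-9\lambda/2}\|T\|^2$. Each $g_i$ is a contraction with $|\det g_i|=2^{-\nu_i}$, so fewer than $\rho_i$ of its singular values are smaller than $2^{-\lambda}$. Let $U_i$ be spanned by the other left singular vectors. The restriction of $T$ to $U_1\times U_2\times U_3$ has squared norm at most $2^{6\lambda}e^{-9\lambda/2}\|T\|^2$. This tends to zero as the process goes on, a contradiction.
\end{proof}

Let $H_W$ be the Hilbert series of $\C[x,y]/(W)$ for the total degree. A complete intersection of $2n$ quadrics in $2n$ variables has Hilbert series $(1+\theta)^{2n}$. A spread space does exponentially better.

\begin{Lemma}\label{hilb}
There are absolute constants $d$ and $0<\theta\leq\frac12$ such that, for large $n$, every $d$-spread space $W$ satisfies
\[
H_W(\theta)\leq(1+\theta)^{2n}e^{-\theta^2n}.
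\]
\end{Lemma}
\begin{proof}
We use the coordinates and the basis of Lemma \ref{scale}. Let $A(x)=\sum_ix_iA_i$ be the $s\times n$ matrix with rows $x^tw_j$. Put $\sigma=\theta/(1-\theta)$ and
\[
Z=\{(x,y)\in\C^{2n}\ :\ |A(x)y|\leq2\sqrt n\}.
\]
We will fix, in this order, absolute constants $\delta\leq\frac1{30}$, $\theta$ and $d$, with
\begin{equation}\label{dchoice}
\sqrt d\geq43/(\sigma\delta).
\end{equation}

\textit{Step 1. We show that}
\begin{equation}\label{int}
H_W(\theta)\leq(1-\theta)^{-2n}\int\exp\Big(-\frac\sigma4\dist(\zeta,\sigma^{-1/2}Z)^2\Big)\,d\gamma(\zeta).
\end{equation}
Let $Q$ be the space of polynomials killed by all the operators $w(\partial_x,\partial_y)$, $w\in W$. By apolarity its Hilbert series is $H_W$. Take a homogeneous basis $(F_l)$ of $Q$, orthonormal in $L^2(\gamma)$, and put $B(z)=\sum_l|F_l(z)|^2$. Then $B(z)$ is the supremum of $|F(z)|^2$ over the $F\in Q$ of norm one, and a change of variables gives
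\[
H_W(\theta)=\int B(\sqrt\theta\,\zeta)\,d\gamma=(1-\theta)^{-2n}\int B(\sqrt\sigma\,\zeta)\,e^{-\sigma|\zeta|^2}d\gamma.
\]
In this step a bar denotes complex conjugation, which preserves $\gamma$. So it suffices to prove that $B(z_0)e^{-|z_0|^2}\leq\exp(-\dist(\bar z_0,Z)^2/4)$ for all $z_0$.

Let $F\in Q$ have norm one, with $F(z_0)\neq0$. Expanding in monomials and applying Cauchy--Schwarz gives $|F(z)|^2\leq e^{|z|^2}$ everywhere. Put $L=|z_0|^2-\log|F(z_0)|^2$, and let $z_1$ maximize
\[
\log|F(z)|^2-|z|^2-|z-z_0|^2.
\]
Comparison with the value at $z_0$ gives $|z_1-z_0|^2\leq L$. By the first order condition, the holomorphic gradient $(\xi,\xi')$ of $\log F$ at $z_1$ is $2\bar z_1-\bar z_0$. It therefore lies within $2\sqrt L$ of $\bar z_0$. By the second order condition, the holomorphic Hessian $\mathsf H$ of $\log F$ at $z_1$ satisfies $|h^t\mathsf Hh|\leq2|h|^2$ for all $h$. Being symmetric, it has operator norm at most $2$, so its $(x,y)$-block $E$ has $\|E\|\leq2\sqrt n$. Finally
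\[
0=\frac{w_j(\partial_x,\partial_y)F}{F}(z_1)=w_j(\xi,\xi')+w_j(E).
\]
The bound on the first flattening yields $|A(\xi)\xi'|\leq\|E\|$, so $(\xi,\xi')\in Z$. Thus $\dist(\bar z_0,Z)^2\leq4L$, as required.

\textit{Step 2. Near a typical $x$, the matrix $A$ has many large singular values.}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A(x)^*A(x)$, and put $\psi(x)=(\sum_i\min(\lambda_i,2d))^{1/2}$. For Gaussian $x$ we have $\E\sum_i\lambda_i=dn/6$ and
\[
\E\sum_i\lambda_i^2=\tr\Big[\Big(\sum_iA_i^*A_i\Big)^2\Big]+\tr\Big[\Big(\sum_iA_iA_i^*\Big)^2\Big]\leq(2d+1)\frac{dn}6.
\]
Since $\min(\lambda,2d)\geq\lambda-\lambda^2/(8d)$, we get $\E\psi^2\geq dn/10$. The vector of singular values is a $1$-Lipschitz function of a matrix, and $\|A(x)\|\leq\sqrt{2d}\,|x|$. So $\psi$ is $\sqrt{2d}$-Lipschitz. By (c), there is an absolute $c_1>0$ such that, for large $n$, the set
\[
\Omega=\{\zeta=(x,y)\ :\ |\zeta|\leq2\sqrt n,\ \psi(x)\geq\sqrt{dn}/4\}
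\]
has measure at least $1-e^{-c_1n}$.

If $(x,y)\in\Omega$ and $|x'-x|\leq\delta\sqrt n$, then $\psi(x')^2\geq dn/25$. The eigenvalues smaller than $d/50$ contribute at most $dn/50$ to this sum. Hence $A(x')$ has at least $2r$ singular values of size at least $\sqrt{d/50}$, where $r=\lfloor n/200\rfloor$.

\textit{Step 3. Few points of $\Omega$ are close to $\sigma^{-1/2}Z$.}
Let $\Omega'$ be the set of points of $\Omega$ within $\delta\sqrt n$ of $\sigma^{-1/2}Z$. Let $G$ be a Gaussian $r\times s$ matrix. Let $Y_G$ be the union of the components of codimension $r$ of $\{GA(x)y=0\}$. Its degree is at most $2^r$. We claim that each $\zeta\in\Omega'$ is within $2\delta\sqrt n$ of $Y_G$ with probability at least $3/4$.

Choose $(x',y')$ within $\delta\sqrt n$ of $\zeta$ such that $A=A(x')$ satisfies $|Ay'|\leq2\sqrt n/\sigma$. Let $U$ be spanned by the first $2r$ left singular vectors of $A$. Write $Ay'=u+u'$, with $u\in U$ and $u'\perp U$. The restriction $G_U$ of $G$ to $U$ is almost surely onto, and it is independent of $Gu'$. So the shortest $u''\in U$ with $Gu''=Gu'$ satisfies
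\[
\E|u''|^2=|u'|^2\,\E\tr\big((G_UG_U^*)^{-1}\big)=|u'|^2.
\]
The last equality holds because each diagonal entry of the inverse is the reciprocal of the squared norm of a Gaussian vector in $\C^{r+1}$, and so has mean $1/r$. Thus $|u''|\leq2|u'|$ with probability at least $3/4$. In that case, by Step 2 and (\ref{dchoice}), there is $y''$ with
\[
Ay''=u+u'',\qquad|y''|\leq3\sqrt{50/d}\,|Ay'|\leq\delta\sqrt n.
\]
Then $GA(y'-y'')=0$ and $GA$ has rank $r$, so $(x',y'-y'')\in Y_G$. This proves the claim.

We now bound the measure of the tube around $Y_G$ by the usual packing argument. Take a maximal $2\delta\sqrt n$-separated set of points of $Y_G$ of norm at most $(2+2\delta)\sqrt n$. The open balls of radius $\delta\sqrt n$ around them are disjoint and lie in the ball of radius $3\sqrt n$. By (d) there are at most $2^r(3/\delta)^{4n-2r}$ such points. The balls of radius $4\delta\sqrt n$ around them cover all the points of $\Omega$ within $2\delta\sqrt n$ of $Y_G$. Each of these balls has measure at most $(16\delta^2n)^{2n}/(2n)!\leq(8e\delta^2)^{2n}$. By Fubini's theorem
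\[
\tfrac34\gamma(\Omega')\leq2^r(72e)^{2n}\delta^{2r}.
\]
We fix $\delta$ so small that this gives $\gamma(\Omega')\leq e^{-c_1n}$ for large $n$.

\textit{Conclusion.} Fix $\theta\leq\frac12$ with $5\theta^2\leq\min(c_1,\theta\delta^2/4)$, and then fix $d$ satisfying (\ref{dchoice}). The integral in (\ref{int}) is at most $2e^{-c_1n}+e^{-\sigma\delta^2n/4}\leq3e^{-5\theta^2n}$. Moreover
\[
(1-\theta)^{-2n}=(1+\theta)^{2n}(1-\theta^2)^{-2n}\leq(1+\theta)^{2n}e^{3\theta^2n},
\]
and the lemma follows.
\end{proof}

\section{Key Lemma}\label{kl}
Let $d$ and $\theta$ be the constants of Lemma \ref{hilb}. Given a basis $\cB$ of $\Mat_n$, with $n$ large, let $S_0$ be the set of $O(n)$ elements provided by Lemma \ref{net}, and put $W_0=\langle S_0\rangle$. We first measure the effect of adding one more basis element.

\begin{Lemma}\label{step}
There is an absolute constant $0<c\leq\frac1{64}$ with the following property. Let $n$ be large, let $W\supseteq W_0$ and let $0\leq t\leq N$. Then $\pi_t=\tau_t(W)-\tau_{t+1}(W)$ lies in $[0,1]$, and
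\[
\tau_t(W)-\frac1{n^2}\sum_{b\in\cB}\tau_t(W+\C b)\ \geq\ \frac cn\max\Big\{\pi_t-e^{-cn},\ t\big(\pi_t-e^{-cn}-2e^{-t/8}\big)\Big\}.
\]
\end{Lemma}
\begin{proof}
Let $f_1,\dots,f_t$ be split forms, and let $f_i=w_i+qg_i$, for $t<i\leq N$, be perturbed forms. Let $\Gamma\subset\Sigma(\K)$ be their set of common zeros.

Choose one factor of each split form, say $a$ factors in $x$ and $t-a$ in $y$. The perturbed forms have algebraically independent coefficients, so together with the chosen factors they cut out $\binom{N-t}{n-1-a}$ simple points. These points do not involve the indeterminates of the other factors, whose values at them are therefore units. Thus $\Gamma$ consists of $\sum_a\binom ta\binom{N-t}{n-1-a}=\mu$ simple points. For $z\in\Gamma$ put $j(z)=\min(a,t-a)$. By (e),
\begin{equation}\label{bal}
j(z)\geq t/4\quad\text{for all but at most }2e^{-t/8}\mu\text{ points of }\Gamma.
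\end{equation}

\textit{Step 1. Base points.}
Put $v_z(W)=\min_{w\in W}v(w(z))$. We claim that for $z\in\Gamma$ either $v_z(W)=0$ or $v_z(W)\geq1$. Let $\widetilde\Sigma\subset\Sigma\times\PP(W^*)$ be the closure of the graph of the rational map given by $W$. Its part $E$ over the base locus is a complex variety of dimension less than $N$. If $0<v_z(W)<1$, then $z$ lifts to $\widetilde\Sigma$, and the lift reduces to a point of $E$. For $i>t$ we have $v(w_i(z))=v(qg_i(z))>v_z(W)$, so this point lies on the hyperplane $w_i=0$ of $\PP(W^*)$. It is also a zero of the $t$ chosen factors. But $N$ generic members of base point free systems have no common point on $E$. This proves the claim.

Call $z\in\Gamma$ a \textit{base point} if $v_z(W)\geq1$. A new perturbed form $f_0$ has valuation $1$ at the base points and $0$ at the other points. A new split form has valuation $0$ at all of them. So, by (\ref{poisson}), there are exactly $\pi_t\mu$ base points. In particular $0\leq\pi_t\leq1$.

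Let $0<\eta<1$ be an absolute constant, to be fixed in Step 3, and put
\[
\cT(z)=\{b\in\cB\ :\ v(b(z))<1-\eta\}.
\]
Let $\lambda$ be a new indeterminate. The tuple $(f_0+\lambda b,f_1,\dots,f_N)$ is a specialization of the one defining $\tau_t(W+\C b)$, and specializing cannot lower the order in $q$. Moreover $v(f_0(z)+\lambda b(z))$ is the minimum of $v(f_0(z))$ and $v(b(z))$. Applying (\ref{poisson}) and summing over $b$, we find
\begin{equation}\label{gain}
\sum_{b\in\cB}\big(\tau_t(W)-\tau_t(W+\C b)\big)\geq\frac\eta\mu\sum_{z\text{ base point}}|\cT(z)|.
\end{equation}

For $\cT\subseteq\cB$ let $E_\cT\subseteq\C^n\otimes\C^n$ be the annihilator of $\cB\setminus\cT$, which has dimension $|\cT|$. Let $Y_\cT\subseteq\Sigma$ be the closed set, defined over $\C$, where
\[
\dim\big(E_\cT\cap(x\otimes\C^n+\C^n\otimes y)\big)\geq\eta n.
\]
We call a base point $z$ \textit{thick} if $\bar z\in Y_{\cT(z)}(\F)$, and \textit{thin} otherwise.

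\textit{Step 2. A thick point satisfies $|\cT(z)|\geq\eta^2n(j(z)+1)/16$.}
Write $\cT=\cT(z)$, $j=j(z)$ and $\ell=\lceil\eta(j+1)/8\rceil$. Then $\ell\leq j+1\leq n$, and $\ell\leq\eta n/4$ for large $n$. Choose a maximal family of complex points $(x_i,y_i)\in Y_\cT$ such that the $x_i$ are independent and the $y_i$ are independent. By maximality
\[
Y_\cT\subseteq\big(\PP\langle x_i\rangle\times\PP^{n-1}\big)\cup\big(\PP^{n-1}\times\PP\langle y_i\rangle\big).
\]
Each component of $\bar z$ is a zero of at least $j$ generic linear forms. So it lies in no subspace of dimension at most $j$ defined over $\C$. Hence the family has at least $j+1\geq\ell$ members.

Keep $\ell$ of them, and let $L_1$ and $L_2$ be the spans of their components. Each space $x_i\otimes\C^n+\C^n\otimes y_i$ meets $L_1\otimes L_2$ in dimension $2\ell-1$, and these $\ell$ spaces are independent modulo $L_1\otimes L_2$. Therefore
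\[
|\cT|=\dim E_\cT\geq\ell(\eta n-2\ell)\geq\ell\eta n/2\geq\eta^2n(j+1)/16.
\]

\textit{Step 3. There are at most $e^{-\theta^2n/2}\mu$ thin points.}
Choose complex linear forms $\varphi(x)$ and $\varphi'(y)$ which vanish at no reduction of a point of $\Gamma$. We work in the affine chart $\varphi=\varphi'=1$. There $\Gamma\subset\cO^N$, and the $f_i$ have degree at most two. Let $J$ be their Jacobian determinant. We first prove that
\begin{equation}\label{jac}
v(J(z))\leq3\eta n\qquad\text{for every thin point }z.
\end{equation}

For $i>t$ let $\partial_i$ be the derivation which sends $g_i$ to $\varphi\varphi'$ and kills the other indeterminates. For $i\leq t$ let $\partial_i$ send the factor of $f_i$ vanishing at $z$ to $\varphi$ or $\varphi'$, as appropriate, and kill the other indeterminates. Let $\partial z$ be the $N\times N$ matrix with columns $\partial_iz$. Differentiating the equations $f_l(z)=0$ shows that the Jacobian matrix times $\partial z$ is diagonal. Its first $t$ diagonal entries are units, and the others equal $-q$. Thus
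\[
v(J(z))+v(\det\partial z)=N-t.
\]
The forms in $\cB\setminus\cT(z)$ vanish at $\bar z$. Since $z$ is thin, their differentials at $\bar z$ span a space of dimension at least $N-\eta n$. The differentials of all of $\cB$ span the cotangent space. So there are $b_1,\dots,b_N\in\cB$ with independent differentials at $\bar z$, at least $N-\eta n$ of which lie outside $\cT(z)$. Their Jacobian determinant at $z$ is a unit. By the chain rule and (\ref{der}),
\[
v(\det\partial z)=v\big(\det(\partial_i(b_l(z)))_{l,i}\big)\geq\sum_lv(b_l(z))\geq(N-\eta n)(1-\eta)\geq N-3\eta n.
\]
This proves (\ref{jac}).

Put $\nu=\lfloor3\eta n\rfloor+1$, and let $I\subset\C[x,y]$ be the ideal generated by $W_0$. The elements of $I^\nu$ vanish modulo $q^\nu$ at every base point. Choose $k$ with $\binom Nk\theta^k\geq(1+\theta)^N/(N+1)$. Let $h$ be the dimension of the part of degree at most $k$ of $\C[x,y]/I^\nu$. Filtering by the powers of $I$ gives
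\[
h\leq\binom{|S_0|+\nu-1}{\nu-1}\theta^{-k}H_{W_0}(\theta).
\]
Since $|S_0|=O(n)$, we can fix $\eta$ so small that the binomial coefficient is at most $e^{\theta^2n/3}$. By (\ref{jac}), Lemma \ref{quad} applies to the set of thin points. Together with Lemma \ref{hilb}, it bounds their number by
\[
2^Nh\Big/\binom Nk\leq2^N(N+1)(1+\theta)^2e^{-2\theta^2n/3}\leq e^{-\theta^2n/2}\mu
\]
for large $n$.

\textit{Conclusion.} Put $c=\min(\eta^3/64,\theta^2/2)$. By (\ref{gain}) and Step 2, the left side of the inequality to be proved is at least
\[
\frac{4c}{n\mu}\sum_{z\text{ thick}}(j(z)+1).
\]
By Step 3 there are at least $(\pi_t-e^{-cn})\mu$ thick points. By (\ref{bal}), all but at most $2e^{-t/8}\mu$ of them have $j(z)\geq t/4$. This gives both bounds.
\end{proof}

\begin{Lemma}[Key Lemma]\label{key}
There is an absolute constant $C$ such that, for every $n\geq1$ and $0<\varepsilon\leq\frac12$, every basis $\cB$ of $\Mat_n$ has a subset $S$ with
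\[
|S|\leq Cn\log\tfrac1\varepsilon\qquad\text{and}\qquad\tau_0(\langle S\rangle)\leq\varepsilon n.
\]
\end{Lemma}
\begin{proof}
We have $\tau_0(\Mat_n)=0$. So $S=\cB$ works if $n$ is bounded or if $\varepsilon<e^{-cn/2}$. Assume that $n$ is large and $\varepsilon\geq e^{-cn/2}$. Then $2ne^{-cn}\leq\varepsilon$.

Draw $b_1,b_2,\dots$ independently and uniformly from $\cB$, and put
\[
u_t(i)=\E\,\tau_t(W_0+\langle b_1,\dots,b_i\rangle).
\]
Fix an integer $1\leq t_0\leq N$ and define
\[
(r_t,\beta_t,h_t)=\begin{cases}
\big(c/n,\ e^{-cn},\ 2^{t_0-t}/t_0\big)&\text{if }t<t_0,\\
\big(ct/n,\ e^{-cn}+2e^{-t/8},\ 1/t\big)&\text{if }t\geq t_0.
\end{cases}
\]
For $0\leq t\leq N$ we have $r_t\leq1$ and $r_t(h_t-h_{t+1})\geq\frac c{2n}h_t$. Lemma \ref{step} gives
\[
u_t(i+1)\leq(1-r_t)\,u_t(i)+r_t\big(u_{t+1}(i)+\beta_t\big).
\]
Furthermore $u_{N+1}(i)=0$ and $u_t(0)\leq N+1\leq4n^2h_t$. By induction on $i$ we obtain
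\[
u_t(i)\leq\sum_{t'=t}^N\beta_{t'}+4n^2h_t\Big(1-\frac c{2n}\Big)^i.
\]
For $i=\lceil\frac{22n}c\log\frac1\varepsilon\rceil$ this yields
\[
u_t(i)\leq\varepsilon+18e^{-t_0/8}+4n^2h_t\,\varepsilon^{11}.
\]

If $\varepsilon\leq n^{-1/2}$, take $t_0=\lceil8\log\frac1\varepsilon\rceil$, which is at most $4cn+1\leq N$. Then $4n^2h_0\leq8\varepsilon^{-10}$, so $u_0(i)\leq27\varepsilon\leq\varepsilon n$.

If $\varepsilon>n^{-1/2}$, take $t_0=\lceil\varepsilon n/2\rceil$. Since $\tau_0\leq t_0+\tau_{t_0}$, for large $n$ we get
\[
u_0(i)\leq\frac{\varepsilon n}2+20+8n\varepsilon^{10}\leq\varepsilon n.
\]
In both cases some choice of $S=S_0\cup\{b_1,\dots,b_i\}$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (1) follows from Lemma \ref{key} and (\ref{kt}), because $n\leq2n-1$. The inequality in (2) is (\ref{barrier}). If a set $S$ of matrix units has $\kappa(\langle S\rangle)\geq(1-\varepsilon)(2n-1)$, and $\varepsilon\geq\frac1n$, then
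\[
2^{-|S|/n}\leq\varepsilon+\frac{1-\varepsilon}{2n}\leq\frac{\varepsilon(3-\varepsilon)}2\leq\sqrt\varepsilon,
\]
which is the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{main}(1) with $\varepsilon=\frac1{2m}$ gives
\[
\sub(n,m)\geq n^2-Cn\log(2m)+(2n-1)m-n.
\]
For the upper bound take the basis of matrix units. Given a subset $S$, put $u=2m\cdot2^{-|S|/n}$. By Theorem \ref{main}(2),
\[
n^2-|S|+m\kappa(\langle S\rangle)\leq n^2+2nm-n\log_2(2m)-n(u-\log_2u),
\]
and $u\geq\log_2u$. The bound on the rank follows from Lemma \ref{subst}.
\end{proof}

\begin{Remark}\label{degree}
The Key Lemma can also be read as a statement on the Segre variety. Take $t=0$ in Step 1 of the proof of Lemma \ref{step}. At least $(1-\tau_0(W))\mu$ points of $\Gamma$ are not base points. They reduce to common zeros of $N$ generic elements of $W$ outside the base locus. Such zeros are simple by Bertini's theorem, so the reductions are distinct by Hensel's lemma.

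Now let $n\geq2$ and apply Lemma \ref{key} with $\varepsilon=n^{-2}$. In any system of homogeneous coordinates on $\PP^{n^2-1}$, the projection of $\Sigma$ to some $O(n\log n)$ coordinates is generically finite, and its degree times the degree of its image is at least $(1-\frac1n)\deg\Sigma$.
\end{Remark}

\end{document}
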